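# LL-Solver: Likelihood Evaluation for Accurate Diffusion Models at the Optimal Dimension-Free Order 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order solvers have made sampling from diffusion probabilistic models (DPMs) fast, but they leave open whether likelihood evaluation can be accelerated as well. We study how well $N$ network evaluations can estimate the log-density of a test point drawn from $D$-dimensional data at a fixed positive noise level. We assume that the data have second moment at most $D$ and that the excess training loss is at most one nat. No smoothness is assumed. We propose *LL-Solver*, which uses two parallel batches of evaluations and no Jacobians, and has expected error $O(D/N^{3/2}+\sqrt{D/N})$ nats for $N\le D$. The analysis rests on a dimension-free inequality: along a forward path, the optimal denoiser rarely moves far inside a step and then returns.

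We prove that this error is minimax optimal among all algorithms when $N\lesssim(D/\log D)^{1/3}$ and when $\sqrt D\le N\lesssim D$. Among algorithms that evaluate the network on forward paths of the test point, it is optimal up to logarithms for all $N\lesssim D$. Thus, for accurate networks in high dimension, an error of $\varepsilon$ nats per dimension costs $\Theta(\varepsilon^{-2/3})$ evaluations. A constant total error costs $\Theta(D)$ evaluations, which up to logarithms is the square of the worst-case cost of sampling.

## 1 Introduction

Diffusion probabilistic models (DPMs) [2, 3] generate samples and also assign likelihoods. The cost of either task is measured by the number of function evaluations (NFE) of a large network. For sampling, DPM-Solver [1] brought this cost down to about ten in practice, using exponential integrators in the log signal-to-noise ratio. The worst-case cost of sampling is now also known: it is $\widetilde\Theta(\sqrt D)$ in dimension $D$ [10, 11, 19]. Lu et al. [1] name likelihood evaluation as a task that their method may fail to accelerate. To our knowledge, the NFE that this task requires has remained unknown.

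Existing likelihood estimators are of two kinds. The first integrates the divergence of the network along the diffusion ordinary differential equation (ODE), usually with a randomized trace estimate [2, 5]. Its convergence order depends on derivative bounds that can deteriorate with the dimension. The second evaluates the network on noisy copies of the test point. It includes variational bounds [3, 4] and related estimators [6, 7]. Here the analysis of [8, 9] gives an error of order $D/N$ for $N\le D$, with no smoothness assumption. The error per dimension therefore has order one.

In this work, we show that the best possible dimension-free order is $3/2$. Up to a small martingale, the error of the variational estimate is a nonnegative integral that can itself be estimated. The difficulty is that this integral may be concentrated in a few steps of unknown location. We prove that the two endpoint evaluations of each step reveal where it is concentrated, for every data distribution with finite second moment. This leads to *LL-Solver*, which spends one batch of evaluations locating the error and a second batch correcting it.

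We then prove two lower bounds. The first shows that no estimator has dimension-free order above $3/2$, whatever ODE solver or step size rule it uses. The second shows that an error of order $\sqrt{D/N}$ remains even for Gaussian data and an exact network. The table summarizes the worst-case costs at a fixed end time, for polynomially accurate networks and large $D$.

| Required accuracy | Sampling [10, 11] | Likelihood (this work) |
|---|---|---|
| Small fixed error $\varepsilon$ per coordinate | $\widetilde\Omega(\sqrt D)$ (Wasserstein) | $\Theta(\varepsilon^{-2/3})$ |
| Small fixed total error | $\widetilde\Theta(\sqrt D)$ (total variation) | $\Theta(D)$ |

Likelihood evaluation is thus easier than sampling at the accuracy of bits per dimension, and harder at the accuracy needed for importance weights. For unrestricted algorithms, our bounds do not match when $N$ lies between about $D^{1/3}$ and $D^{1/2}$.

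## 2 Diffusion Probabilistic Models and Their Likelihoods

### 2.1 Forward Process and Denoiser

Let $x_0\sim q_0$ on $\mathbb R^D$ with $\mathbb E\|x_0\|^2\le D$. Let $q_t$ be the density of $x_t=\alpha_tx_0+\sigma_t\epsilon$, where $\epsilon\sim\mathcal N(0,I)$. As in [1], put $\lambda_t=\log(\alpha_t/\sigma_t)$. We index noise levels by the signal-to-noise ratio (SNR) $s=e^{2\lambda_t}$ and rescale the state to $y=\alpha_tx_t/\sigma_t^2$. The forward process then becomes

$$y_s=s\,x_0+W_s,\tag{2.1}$$

where $W$ is a Brownian motion independent of $x_0$.

The optimal denoiser is $m_s(y)=\mathbb E[x_0\mid y_s=y]$. A noise prediction network $\epsilon_\theta$ gives the approximation $\hat m_s(y)=(x_t-\sigma_t\epsilon_\theta(x_t,t))/\alpha_t$. We abbreviate $m_s=m_s(y_s)$ and $\hat m_s=\hat m_s(y_s)$.

Fix an end time $t_*>0$ with SNR $S\ge1$. The network is only assumed to be measurable, and its error is

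$$\mathcal E=\frac12\int_0^S\mathbb E\|\hat m_s-m_s\|^2\,ds=\int_{-\infty}^{\lambda_{t_*}}\mathbb E\|\epsilon_\theta-\epsilon^*\|^2\,d\lambda ,$$

where $\epsilon^*$ is the optimal noise predictor. This is the excess maximum likelihood training loss. If the network is undefined below some SNR $s_T$, we set $\hat m_s=0$ there, which contributes at most $s_TD/2$ to $\mathcal E$.

Write $\operatorname{mmse}(s)=\mathbb E\|x_0-m_s\|^2$ and

$$\Lambda=\log(1+S),\qquad V=\mathbb E\|x_0\|^2+\int_0^S\operatorname{mmse}(s)\,ds .$$

The integral equals twice the mutual information $\mathrm I(x_0;y_S)$ [14]. The linear estimate $y_s/(1+s)$ gives $\operatorname{mmse}(s)\le D/(1+s)$, so $V\le D(1+\Lambda)$.

### 2.2 The Likelihood Evaluation Problem

An *instance* is a pair $(q_0,\hat m)$ as above. An *estimator* is a measurable, possibly randomized algorithm. It receives $x\sim q_{t_*}$, evaluates $\hat m_s(y)$ at up to $N$ adaptively chosen points of $(0,S]\times\mathbb R^D$, and outputs an estimate of $\log q_{t_*}(x)$. For an exact network, this is the log-likelihood given by the diffusion ODE with its exact terminal law.

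Expanding the Gaussian kernel, with $y_S=\alpha_{t_*}x/\sigma_{t_*}^2$, gives

$$\log q_{t_*}(x)=\log\mathcal N(x\mid0,\sigma_{t_*}^2I)+\psi_S(y_S),\qquad \psi_s(y)=\log\int e^{\langle y,z\rangle-s\|z\|^2/2}q_0(dz).\tag{2.2}$$

The task is therefore to estimate $\psi_S(y_S)$.

Given $x_0$ and $y_S$, the path (2.1) is a Brownian bridge from $0$ to $y_S$, so it can be generated from $x$ alone. We call it a *forward path* of $x$. Two subclasses of estimators will be useful.

- A *path estimator* draws up to $N$ conditionally independent forward paths and evaluates the network only on them, at adaptively chosen times.
- A *one-batch estimator* chooses all its evaluation points before seeing any answer.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 A Customized Fast Solver for the Likelihood

### 3.1 Exact Formulation of the Discretization Error

Let $(\mathcal F_s)$ be the filtration of $y$. We use three classical facts of filtering theory [12, 13, 18]. The process $m_s=\mathbb E[x_0\mid\mathcal F_s]$ is a continuous square-integrable martingale. The innovation $B_s=y_s-\int_0^sm_r\,dr$ is an $(\mathcal F_s)$-Brownian motion. Finally,

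$$\psi_S(y_S)=\int_0^S\langle m_r,dy_r\rangle-\frac12\int_0^S\|m_r\|^2dr.\tag{3.1}$$

Take a grid $0=s_0<\dots<s_{M+1}=S$ with steps $\Delta_i=s_{i+1}-s_i$. Put $\hat m_{s_0}=0$, and let $\bar m_r=\hat m_{s_i}$ on $[s_i,s_{i+1})$. Freezing the network on each step gives the variational estimate

$$G=\sum_{i=0}^M\Big(\langle\hat m_{s_i},y_{s_{i+1}}-y_{s_i}\rangle-\frac{\Delta_i}2\|\hat m_{s_i}\|^2\Big).\tag{3.2}$$

Subtracting (3.2) from (3.1) and substituting $dy=m\,dr+dB$ yields the following standard identity.

**Proposition 3.1 (Error of the variational estimate).**

$$\psi_S(y_S)-G=\int_0^S\langle m_r-\bar m_r,dB_r\rangle+\frac12\int_0^S\|m_r-\bar m_r\|^2dr.\tag{3.3}$$

For fixed $S$ and an exact network, the two terms are of order $\sqrt{D/M}$ and $D/M$. Monte Carlo integration of the second term with $M$ further evaluations could gain a factor $M^{-1/2}$. Uniform sampling does not achieve this gain, because the denoiser can make most of its movement in a single step.

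### 3.2 Endpoint Evaluations Control the Whole Step

A general martingale can move far from its initial value, stay there, and return just before the step ends. Our main analytic result limits this behavior for the optimal denoiser.

**Theorem 3.2 (No-return inequality).** *For every data distribution with finite second moment, in every dimension, and all $0<a<b$,*

$$\mathbb E\int_a^b\|m_r-m_a\|^4\,\mathbf 1\big\{\|m_r-m_a\|>2\|m_b-m_a\|\big\}\,dr\;\le\;C\,\mathbb E\|m_b-m_a\|^2 .$$

The reason is that $y$ has two descriptions: it has drift $m_r$ in its own filtration, and constant drift $x_0$ once $x_0$ is revealed. A discrepancy of size $\rho$ between these drifts in a known direction can last only for a time of order $\rho^{-2}$. Appendix A charges each such episode to the quadratic variation of $m$.

### 3.3 The Solver and Its Convergence Order

Theorem 3.2 lets us allocate the second batch according to the differences observed in the first.

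> **Algorithm 1: LL-Solver.**
> **Require:** test point $x$, network $\hat m$, integer $M\ge\max(2,\Lambda)$.
>
> 1. Draw $U\sim\mathrm{Unif}(0,1)$. Set $h=\Lambda/M$, $s_0=0$, $s_{M+1}=S$, and $s_i=e^{(i-U)h}-1$ for $1\le i\le M$.
> 2. Draw one forward path of $x$. Evaluate $\hat m_{s_1},\dots,\hat m_{s_M}$ on it, and compute $G$ by (3.2).
> 3. For $1\le i<M$, set $\omega_i=\Delta_i\|\hat m_{s_{i+1}}-\hat m_{s_i}\|^2$, and let $\Omega=\sum_i\omega_i$. Define
> $$\pi_0=\pi_M=\frac14,\qquad\pi_i=\frac1{4(M-1)}+\frac{\omega_i}{4\Omega}\quad(1\le i<M).$$
> If $\Omega=0$, read $\omega_i/\Omega$ as $1/(M-1)$.
> 4. Independently for $j=1,\dots,M$, draw $i_j\sim\pi$ and $r_j\sim\mathrm{Unif}(s_{i_j},s_{i_j+1})$. Evaluate $\hat m_{r_j}$ on the same path.
> 5. Return
> $$\hat\ell=\log\mathcal N(x\mid0,\sigma_{t_*}^2I)+G+\frac1{2M}\sum_{j=1}^M\frac{\Delta_{i_j}}{\pi_{i_j}}\|\hat m_{r_j}-\bar m_{r_j}\|^2 .$$

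The algorithm makes $N=2M$ evaluations in two parallel batches, and the bridge is needed only at those times. At high SNR, its grid is essentially the uniform grid in $\lambda$ used by DPM-Solver.

**Theorem 3.3 (LL-Solver has order 3/2).** *Let $H=\Lambda V/M$. On every instance,*

$$\mathbb E\big|\hat\ell-\log q_{t_*}(x)\big|\le C\Big(\frac H{\sqrt M}+\sqrt{(H+\mathcal E)(1+\mathcal E)}\Big).$$

*In particular, if $\mathcal E\le1$ and $N\le D$, the expected error is at most*

$$C\Big(\frac{\Lambda^2D}{N^{3/2}}+\Lambda\sqrt{\frac DN}\Big).\tag{3.4}$$

The expectation is over the test point and the randomness of the algorithm. The first bound involves the dimension only through $V$, which the algorithm does not need to know. The proof is in Appendix B.

## 4 Limits of Fast Likelihood Evaluation

We now show that both terms in (3.4) are needed, and that the second batch is needed too.

**Theorem 4.1 (Lower bounds).** *For each $p\ge1$ there are $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, $S\ge1$ and $N\ge1$. For every estimator with $N$ evaluations, some instance with $\mathcal E\le D^{-p}$ makes the error at least $\Delta$ with probability at least $1/4$, in each of these cases.*

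- *(a) $\Delta=cD/N^{3/2}$, if $N\le c(D/\log D)^{1/3}$.*
- *(b) $\Delta=cD/N$, for one-batch estimators with $N\le c\sqrt{D/\log D}$.*
- *(c) $\Delta=c\sqrt{D/N}$, if $N\le cD$. The data are Gaussian with condition number at most $10$, and the network is exact.*
- *(d) $\Delta=cD/(N\log D)^{3/2}$, for path estimators with $N\le cD$. The network is within $D^{-p}$ of the optimal denoiser at every input.*

Combining this with Theorem 3.3 gives the following.

**Corollary 4.2.** *Fix $S$ and $p$, and let $D$ be large and $N\ge2\lceil\max(2,\Lambda)\rceil$. Over instances with $\mathcal E\le D^{-p}$, or with $\mathcal E\le 1$, the minimax expected error is*

$$\Theta\big(D/N^{3/2}+\sqrt{D/N}\big)$$

*for $N\le c(D/\log D)^{1/3}$ and for $\sqrt D\le N\le cD$. Among path estimators, this holds for all $N\le cD$ up to a factor $(\log D)^{3/2}$.*

One might hope to pay these costs once per model, as for a normalizing constant. In the worst case they are incurred again for each test point.

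**Proposition 4.3 (Preprocessing does not help).** *Suppose $S\ge D^{2p+4}$. Allow the estimator $2^{D/4}$ free evaluations and $2^{D/4}$ samples from $q_0$ before it sees the test point. After adjusting $c$ and $D_0$, the four lower bounds still hold over the class of all instances with $\mathcal E\le D^{-p}$.*

For $S=D^{2p+4}$ we have $\Lambda=O_p(\log D)$, so the comparison with (3.4) loses only logarithms. The proofs are in Appendix C.

## 5 Comparison with Existing Methods and Bounds

### 5.1 Variational Estimates as the First Batch

The first batch of LL-Solver is a discrete-time variational estimate of the type in [3, 4]. The identities behind [6, 7] are closely related to (3.1). The telescoping bound (B.1), which controls the mean gap, is the argument of [8, 9].

Kingma et al. [4] reduce variance by stratifying and reweighting noise levels. With a schedule specified in advance, their estimator uses one batch, so Theorem 4.1(b) limits its worst-case order to one. LL-Solver passes this barrier by adapting to the individual path.

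### 5.2 Comparison with ODE Solvers

The proof of Theorem 4.1(a) still applies if each evaluation reveals the network on a sufficiently small spatial neighborhood of the query. Exact Jacobians therefore do not remove the order barrier. This is consistent with [1, Theorem 3.2], whose constants depend on derivatives of the particular network.

In Theorem 4.1(c), the network is linear and symmetric, so a Jacobian–vector product is just another evaluation. That bound therefore covers ODE likelihoods computed with randomized traces [2, 5].

### 5.3 Related Complexity Results

The exponent $3/2$, and the idea of allocating random samples by observed increments, come from Novak's work on integrating monotone functions [15]. Our integrand is not monotone. Theorem 3.2 supplies the replacement for monotonicity.

Random codes whose networks are informative only in a narrow noise window were introduced for sampling lower bounds by Xun and Price [10]. Appendix C.1 adapts their construction and their truncation argument. Their hardness comes from finding a codeword, whereas our estimator is handed a noisy codeword, so we hide many independent contributions to its probability. Mixtures of codebooks of different sizes, used in Appendix C.3, also appear in [11, 19].

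Lower bounds for trace estimation from matrix–vector products are known [16, 17], and we follow [17] in using a Gaussian matrix prior. A diffusion network supplies resolvents at adaptively chosen shifts, which requires the different argument in Appendix C.2.

## 6 Conclusions

With an accurate network, likelihood evaluation can be accelerated for all data with second moment at most $D$. Two batches achieve dimension-free order $3/2$, and no algorithm achieves a higher order. Accuracy of a constant number of nats costs $\Theta(D)$ evaluations in the worst case, which confirms the concern raised in [1] for that regime.

**Limitations.** Our guarantee averages over test points from the data distribution at a positive noise level. It is not a guarantee for arbitrary outliers. For unrestricted estimators, the minimax error remains undetermined between $N\approx(D/\log D)^{1/3}$ and $N=\sqrt D$, and for $N$ above order $D$. We do not claim optimal dependence on $\Lambda$ or $\mathcal E$. The constants are not optimized, and we report no experiments.

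## A Proof of Theorem 3.2

We take all processes to be defined on $[0,\infty)$. Put $\delta_r=m_r-m_a$ and fix $\eta>0$.

**Dividing the step into stages.** Set $\tau_0=a$ and define

$$\rho_j=\max(\|\delta_{\tau_j}\|,\eta),\qquad\tau_{j+1}=b\wedge\inf\{r\ge\tau_j:\|m_r-m_{\tau_j}\|\ge\rho_j/8\}.$$

By continuity, $\tau_j=b$ after finitely many stages. In each stage except the last, $m$ moves exactly $\rho_j/8$. Orthogonality of martingale increments controls these stages, and Doob's inequality controls the last one. Hence

$$\mathbb E\sum_{j:\tau_j<b}\rho_j^2\le64\,\mathbb E\|\delta_b\|^2+\mathbb E\sup_{a\le r\le b}\|\delta_r\|^2+\eta^2\le68\,\mathbb E\|\delta_b\|^2+\eta^2.\tag{A.1}$$

During stage $j$ we have $\|\delta_r\|\le9\rho_j/8$. The stages with $\|\delta_{\tau_j}\|<\eta$ therefore contribute at most $(9\eta/8)^4(b-a)$ in total to the integral in the theorem.

**A stage followed by a return is short.** Fix $j$ and work on the $\mathcal F_{\tau_j}$-measurable event $\{\tau_j<b,\ \|\delta_{\tau_j}\|\ge\eta\}$. Write $\tau=\tau_j$, $\rho=\rho_j$, $T=\tau_{j+1}-\tau_j$ and $\theta=\delta_\tau/\rho$.

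The integrand vanishes throughout this stage unless the event $A=\{\|\delta_b\|<9\rho/16\}$ occurs. On $A$, every $r$ in the stage satisfies

$$\langle\theta,m_r-m_b\rangle\ge\frac78\rho-\frac9{16}\rho\ge\frac\rho4.\tag{A.2}$$

Define the nonnegative variables

$$Z=\sup_{u\ge0}\Big(\langle\theta,W_{\tau+u}-W_\tau\rangle-\frac{\rho u}{16}\Big),\qquad Z'=\sup_{u\ge0}\Big(-\langle\theta,B_{\tau+u}-B_\tau\rangle-\frac{\rho u}{16}\Big).$$

The process $B$ is Brownian for $(\mathcal F_s)$, and $W$ is Brownian for the larger filtration $(\sigma(x_0)\vee\mathcal F_s)$. The supremum of a standard Brownian motion with drift $-\mu$ has mean $1/(2\mu)$. The strong Markov property in the two filtrations gives

$$\mathbb E[Z\mid\mathcal F_\tau]=\mathbb E[Z'\mid\mathcal F_\tau]=8/\rho.$$

Since $dy=x_0\,dr+dW=m_r\,dr+dB$,

$$\int_\tau^{\tau+T}\langle\theta,m_r-x_0\rangle\,dr\le Z+Z'+\frac{\rho T}8.$$

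Conditioning on $\mathcal F_b$ replaces $x_0$ by $m_b$ on the left. Together with (A.2), this yields

$$\frac{\rho T}8\mathbf 1_A\le\mathbb E[Z+Z'\mid\mathcal F_b],\qquad\text{and hence}\qquad\mathbb E[T\mathbf 1_A\mid\mathcal F_\tau]\le\frac{128}{\rho^2}.$$

The conditional expected contribution of the stage is thus at most $(9\rho/8)^4\cdot128/\rho^2\le206\rho^2$. Summing with (A.1) and letting $\eta\to0$ proves the theorem with $C=206\cdot68$. $\square$

## B Proof of Theorem 3.3

### B.1 Two Estimates for the Grid

Put $\mu_0=0$ and $\mu_i=m_{s_i}$ for $i\ge1$. Let $d_i=\|\mu_{i+1}-\mu_i\|$ and $v_i=\mathbb E\|x_0-\mu_i\|^2$, where for the moment we condition on $U$. Orthogonality gives $\mathbb Ed_i^2=v_i-v_{i+1}$.

Since $h\le1$, we have $\Delta_i\le2h(1+s_i)$. Summation by parts and monotonicity of $\operatorname{mmse}$ give

$$\sum_{i=0}^M\Delta_i\,\mathbb Ed_i^2\le2h\Big(v_0+\sum_{i=1}^M\Delta_{i-1}v_i\Big)\le2hV=2H.\tag{B.1}$$

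Put $e_r=\hat m_r-m_r$ for $r>0$, and $e_0=0$. The variable $\log(1+s_i)$ is uniform on $((i-1)h,ih)$. Averaging over $U$ therefore gives

$$\mathbb E\sum_{i=1}^M(\Delta_{i-1}+\Delta_i)\|e_{s_i}\|^2\le4\int_0^S\mathbb E\|e_s\|^2ds=8\mathcal E.\tag{B.2}$$

On step $i$, let $\delta_r=m_r-\mu_i$. Then $m_r-\bar m_r=\delta_r-e_{s_i}$ and, given $U$, $\mathbb E\|\delta_r\|^2\le\mathbb Ed_i^2$. Consequently,

$$\mathbb E\int_0^S\|m_r-\bar m_r\|^2dr\le4H+16\mathcal E.\tag{B.3}$$

### B.2 The Error of the Second Batch

Let $f(r)=\|\hat m_r-\bar m_r\|^2$ and $\mathcal Q\phi=M^{-1}\sum_j\Delta_{i_j}\phi(r_j)/\pi_{i_j}$. Write $\mathbb E'$ for expectation given $U$ and the whole path. The rule $\mathcal Q$ is linear and conditionally unbiased. For $0\le\phi\le F$, the triangle inequality and the variance formula give

$$\mathbb E'\Big|\mathcal Q\phi-\int_0^S\phi\Big|\le\min\Bigg\{2\int_0^SF,\ \Big(\frac1M\sum_{i=0}^M\frac{\Delta_i}{\pi_i}\int_{s_i}^{s_{i+1}}F^2\Big)^{1/2}\Bigg\}.\tag{B.4}$$

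On every step, $f(r)\le3(\|\delta_r\|^2+\|e_r\|^2+\|e_{s_i}\|^2)$. On an inner step, meaning $1\le i<M$, we also have

$$\|\delta_r\|^2\le4d_i^2+\|\delta_r\|^2\mathbf 1\{\|\delta_r\|>2d_i\},\qquad d_i^2\le3\Big(\frac{\omega_i}{\Delta_i}+\|e_{s_i}\|^2+\|e_{s_{i+1}}\|^2\Big).$$

Thus $f\le F_1+F_2+F_3+F_4$ for the four functions below, each set to zero where it is not specified. Split $f$ proportionally into parts $0\le f_k\le F_k$ and apply (B.4) to each part.

1. **Observed movement.** On inner steps, $F_1=36\,\omega_i/\Delta_i$. Since $\pi_i\ge\omega_i/(4\Omega)$, the conditional error is at most $72\,\Omega/\sqrt M$. By (B.1) and (B.2), $\mathbb E\Omega\le6H+24\mathcal E$.

2. **Unobserved excursions.** On inner steps, $F_2=3\|\delta_r\|^2\mathbf 1\{\|\delta_r\|>2d_i\}$. Use $\pi_i\ge1/(4M)$, Jensen's inequality, and Theorem 3.2 conditionally on $U$. The expected error is at most $C(\mathbb E\sum_i\Delta_id_i^2)^{1/2}\le C\sqrt H$.

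3. **End steps.** For $i\in\{0,M\}$, let $F_3$ be three times the supremum of $\|\delta_r\|^2$ over step $i$. Since $\pi_i=1/4$, Doob's inequality and (B.1) bound the expected error by $CH/\sqrt M$.

4. **Network errors.** Let $F_4=3\|e_r\|^2+39\|e_{s_i}\|^2$, with $36\|e_{s_{i+1}}\|^2$ added on inner steps. The first bound in (B.4) and (B.2) give expected error at most $C\mathcal E$.

Altogether,

$$\mathbb E\Big|\mathcal Qf-\int_0^Sf\Big|\le C\big(H/\sqrt M+\sqrt H+\mathcal E\big).\tag{B.5}$$

### B.3 Completing the Proof

By (2.2) and Proposition 3.1,

$$\hat\ell-\log q_{t_*}(x)=\frac12\Big(\mathcal Qf-\int f\Big)+\int\langle m-\bar m,e\rangle\,dr+\frac12\int\|e\|^2dr-\int\langle m-\bar m,dB\rangle.$$

The first term is bounded by (B.5). By (B.3), Cauchy–Schwarz and the Itô isometry, the other three have expected absolute values at most $C\sqrt{(H+\mathcal E)\mathcal E}$, $\mathcal E$ and $C\sqrt{H+\mathcal E}$. This proves the first claim. The second follows from $V\le D(1+\Lambda)$ and $\Lambda\ge\log2$. $\square$

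## C Proofs of the Lower Bounds

Scaling the data by $S^{-1/2}$ turns an instance with terminal SNR $1$ into one with terminal SNR $S$. It preserves $\mathcal E$ and the quantity $\psi$ to be estimated. We therefore take $S=1$. Unused data coordinates are set to zero, and $o(1)$ refers to $D\to\infty$.

In each case we construct a random instance with two properties:

- $\mathcal E\le D^{-p}$ with probability $1-o(1)$;
- every estimator in the stated class errs by at least $\Delta$ with average probability at least $2/5$.

Theorem 4.1 then follows by averaging.

We use one elementary fact. If $\zeta_1,\dots,\zeta_k$ are independent fair signs, then for every $z$,

$$\mathbb P\Big(\Big|\sum_j\zeta_j-z\Big|\ge\frac{\sqrt k}4\Big)\ge\frac12.\tag{C.1}$$

Indeed, the excluded interval contains at most $\lceil\sqrt k/4\rceil$ atoms, each of mass at most $\min(1/2,k^{-1/2})$.

### C.1 Proof of Theorem 4.1(a) and (b)

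**A single block.** For $z\in\{\pm1\}^n$, define

$$\imath(z,y)=\sum_{k=1}^n(z_ky_k-\log\cosh y_k).$$

For fixed $y$ and uniform $z$, we have $\mathbb Ee^{\imath(z,y)}=1$ and $\mathbb E[ze^{\imath(z,y)}]=\tanh y$.

Now let $y=sz+\sqrt s\,\epsilon$ with $s\le1$. Then $\imath(z,y)$ has mean $nJ(s)$, where $J$ is the mutual information of the scalar binary-input channel and $J(1)>0$. It is $2\sqrt n$-Lipschitz in $\epsilon$, so Gaussian concentration gives

$$\mathbb P\big(|\imath(z,y)-nJ(s)|\ge\beta\big)\le2e^{-\beta^2/(8n)}.\tag{C.2}$$

Let $\kappa\ge3\beta>0$ be multiples of $\log2$ with $\kappa+3\beta\le nJ(1)$. Draw a fair sign $\zeta$, and then $Q=e^{\kappa+\zeta\beta}$ independent uniform codewords $z_1,\dots,z_Q$. The data point $z_*$ is a uniformly chosen entry of this list. Say that an entry *qualifies* at $y$ if $\imath(z_j,y)\ge\kappa+2\beta$. Define the network in three ranges:

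- If $nJ(s)\le\kappa-3\beta$, return $\tanh y$.
- If $nJ(s)\ge\kappa+3\beta$, return the qualifying entry when there is exactly one, and $0$ otherwise.
- In the *window* $|nJ(s)-\kappa|<3\beta$, return the optimal denoiser.

Put $\eta=2e^{-\beta^2/(8n)}+e^{-\beta/2}$. We claim that, on average over the codebook,

$$\mathbb E\|\hat m_s-m_s\|^2\le8n\eta\qquad(0<s\le1).\tag{C.3}$$

Above the window, (C.2) bounds the probability that $z_*$ fails to qualify. By Markov's inequality, another entry qualifies with probability at most $Qe^{-\kappa-2\beta}\le e^{-\beta}$. Hence $\mathbb E\|\hat m_s-m_s\|^2\le\mathbb E\|\hat m_s-z_*\|^2\le4n\eta$.

Below the window, let $\bar P$ be the law of $y_s$ for data uniform on the whole cube. The actual law has density $Q^{-1}\sum_je^{\imath(z_j,y)}$ with respect to $\bar P$. Therefore

$$\mathbb E\|m_s-\tanh y_s\|=\mathbb E_{y\sim\bar P,\,(z_j)}\Big\|\frac1Q\sum_je^{\imath(z_j,y)}(z_j-\tanh y)\Big\|.$$

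Given $y$ and $Q$, the summands are independent and centered. Split each according to whether $\imath\le\kappa-2\beta$, and center both parts. The average of the lower parts has second moment at most $4ne^{\kappa-2\beta}/Q\le4ne^{-\beta}$. By (C.2) and a change of measure, the average of the upper parts has expected norm at most $8\sqrt n\,e^{-\beta^2/(8n)}$. The displayed expectation is thus at most $4\sqrt n\,\eta$. Since $\|m_s-\tanh y_s\|\le2\sqrt n$, this proves (C.3).

At $s=1$, with probability at least $1-\eta$, the entry $z_*$ qualifies and the other entries satisfy $\sum e^{\imath(z_j,y_1)}\le e^{\kappa+2\beta}$. On this event,

$$0\le\psi_1(y_1)-\big(\langle z_*,y_1\rangle-n/2-\kappa-\zeta\beta\big)\le\log2.\tag{C.4}$$

**Part (a).** Take the product of $K=2N$ independent blocks of dimension $n=\lfloor D/K\rfloor$. Let $\beta$ be the largest multiple of $\log2$ not exceeding $nJ(1)/(6K)$. Give block $b$ the parameter $\kappa_b=(6b-3)\beta$, so that the windows are disjoint.

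We have $\beta\asymp D/N^2$ and $\beta^2/n\asymp D/N^3$. For small $c$, the assumption on $N$ gives $\eta\le D^{-p-3}$. By (C.3) and Markov's inequality, $\mathcal E\le D^{-p}$ with probability $1-o(1)$.

Consider a modified interaction. The estimator is told the true codeword of every block. When it queries in the window of a block, that block is *opened*: its sign and entire codebook are revealed. For an unopened block, answers are computed as though no entry other than the true one qualified.

Given the history of this interaction, the signs and remaining codewords of unopened blocks keep their prior law. At any query, such a block has another qualifying entry with probability at most $e^{-\beta}$. The modified and real interactions therefore agree except with probability $NKe^{-\beta}=o(1)$. Outside this event, continuity of $\imath$ makes the two networks agree on a neighborhood of each query, as claimed in Section 5.2.

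At least $N$ blocks remain unopened. Since $\psi_1$ adds over blocks, (C.1) and (C.4) show that the error is at least

$$\beta\sqrt N/4-K\log2\ge cD/N^{3/2}$$

with probability at least $1/2-o(1)$.

**Part (b).** Use one block with $n=D$. Define $\beta$ and $\kappa_1,\dots,\kappa_K$ as above with $K=10N$, and choose $\kappa$ uniformly from these values. Now $\beta\asymp D/N$, and again $\eta\le D^{-p-3}$.

The test point is independent of $\kappa$, so the queries of a one-batch estimator are too. They miss the window with probability at least $9/10$. In that case the preceding argument leaves $\zeta$ hidden. The error is at least $\beta-\log2$ with probability at least $9/20-o(1)$. $\square$

### C.2 Proof of Theorem 4.1(c)

Let $\theta\sim\mathrm{Unif}[5,6]$. Independently, let $\Gamma$ be a symmetric matrix with density proportional to $\exp(-D\|\Gamma\|_F^2/4)$ on $\{\|\Gamma\|_{\rm op}\le4\}$. The standard norm bound for the Gaussian orthogonal ensemble gives $\|\Gamma\|_{\rm op}\le3$ with probability $1-o(1)$.

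Set $A=\theta I+\Gamma$ and $q_0=\mathcal N(0,A^{-1})$. Then $I\preceq A\preceq10I$, and

$$m_s(y)=(A+sI)^{-1}y,\qquad\psi_1(y)=\tfrac12\langle y,m_1(y)\rangle-\tfrac12F(A),$$

where $F(A)=\log\det(A+I)-\log\det A$. One additional evaluation converts a likelihood estimate into an estimate $\hat F$ of $F$, with twice the error. Put $n=N+1\le D/2$, and fix the internal randomness of the estimator.

**A noisy interaction.** First suppose that query $(s_j,u_j)$, with $s_j\in[0,1]$, is answered by

$$w_j=(A+s_jI)^{-1}(u_j+\gamma\xi_j),$$

where $\gamma>0$ and the $\xi_j$ are independent standard Gaussians. Given the test point $y$ and all answers, the posterior density of $(\theta,A)$ on the prior support is proportional to

$$g=\exp\Big(-\frac D4\|A-\theta I\|_F^2+\psi_1(y)\Big)\prod_{j=1}^n\det(A+s_jI)\exp\Big(-\frac{\|(A+s_jI)w_j-u_j\|^2}{2\gamma^2}\Big).$$

Let $P$ be the orthogonal projection onto $\{w_1,\dots,w_n\}^\perp$. Restrict $g$ to a line $\tau\mapsto(\theta+\tau,A+\tau P)$. Its support on this line is an interval, and **every factor containing $\gamma$ is constant there**. The remaining contributions to $(\log g)''$ are as follows.

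- The prior contributes $-\frac D2\operatorname{tr}(I-P)\ge-Dn/2$.
- Each determinant contributes $-\operatorname{tr}[((A+s_jI)^{-1}P)^2]\ge-D$.
- In $\psi_1(y)$, the quadratic term and $-\frac12\log\det(A+I)$ are convex in $\tau$. The term $\frac12\log\det A$ contributes at least $-D/2$.

Thus $(\log g)''\ge-\mathcal K$, where $\mathcal K=2Dn$.

Call $(\theta,A)$ *interior* if $\|\Gamma\|_{\rm op}\le3$ and $\theta$ is at distance at least $\mathcal K^{-1/2}$ from $\{5,6\}$. This event has probability $1-o(1)$. At an interior point $\tau$ of the line, and for $|u|\le\mathcal K^{-1/2}$,

$$g(\tau+u)+g(\tau-u)\ge2g(\tau)e^{-\mathcal Ku^2/2}.$$

Integrating over $u$ shows that the normalized density on the line is at most $\sqrt{\mathcal K}$ at interior points. Meanwhile,

$$\frac{dF}{d\tau}=-\operatorname{tr}\big(P[A(A+I)]^{-1}\big)\le-\frac{D-n}{110}\le-\frac D{220}.$$

The output $\hat F$ is constant on the line, so $\{|\hat F-F|<2\Delta\}$ has length at most $880\Delta/D$. Integrating over parallel lines and over transcripts gives

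$$\mathbb P(|\hat F-F|<2\Delta)\le880\,\Delta\sqrt{2n/D}+o(1)\le\frac12\tag{C.5}$$

for $\Delta=c\sqrt{D/N}$ with $c$ small. This bound is uniform in $\gamma$.

**Removing the noise.** Suppose some estimator with exact answers had $\mathbb P(|\hat F-F|<2\Delta)>3/5$. Fix its randomness so that this remains true. It then consists of finitely many measurable rules with values in $[0,1]\times\mathbb R^D$ or $\mathbb R$.

By the theorems of Lusin and Tietze, each rule agrees with a continuous rule outside an event of arbitrarily small probability. Hence some estimator with continuous rules succeeds with probability above $0.55$. As $\gamma\to0$, its noisy output converges almost surely to its exact output. By Fatou's lemma, it succeeds with probability above $1/2$ for some $\gamma>0$. This contradicts (C.5). $\square$

### C.3 Proof of Theorem 4.1(d)

Let $c_1$ be a small constant depending on $p$. If $N>c_1\sqrt D/(\log D)^{3/2}$, the claim follows from part (c). Otherwise set

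$$L=\lceil\log D\rceil,\quad K=2NL,\quad n=\lfloor D/K\rfloor,\quad\beta=n/K,\quad\kappa=n/100.$$

Then $n\ge\sqrt D$, $\beta\ge(p+5)\log D$ and $\beta=o(n)$. We take the product of $K$ independent blocks of the following kind.

**The data.** Give the vertices $z\in\{\pm1\}^n$ independent weights. For each $\zeta\in\{\pm1\}$, let $w(z)=e^{-\kappa+\zeta\beta}$ with probability $2^{-n-1}e^{\kappa-\zeta\beta}$. Otherwise let $w(z)=0$. The total weight $Z$ has mean $1$ and variance at most $e^{-\kappa+\beta}$.

Draw $a\sim\mathrm{Unif}[1/2,1]$ independently. The data distribution puts mass $w(z)/Z$ at $\sqrt a\,z$, with an arbitrary choice if $Z=0$.

The joint law of the weights and the sampled vertex is within $\mathbb E|Z-1|\le e^{-(\kappa-\beta)/2}$ in total variation of the following *planted* law. Choose $z_*$ uniformly, choose a fair sign $\zeta$, set $w(z_*)=e^{-\kappa+\zeta\beta}$, and draw the other weights independently as before. Indeed, the planted law simply replaces $w(z_*)/Z$ by $w(z_*)$ in the joint density. We use it in all blocks, at total cost $o(1)$.

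With probability $1-o(1)$, every block is *regular*, meaning that:

- the weights other than $w(z_*)$ have sum within $D^{-2}$ of $1$;
- every other vertex of positive weight satisfies $\langle z,z_*\rangle\le n/2$.

The first property follows from Chebyshev's inequality. By Hoeffding's inequality, the second fails with probability at most $e^{\kappa+\beta-n/8}$ per block.

**The network.** All support points of a block have the same norm, so its denoiser $m(y)$ does not depend on $s$. It is $n$-Lipschitz, because its Jacobian is a posterior covariance.

Let $\gamma=D^{-p-1}$, and let $[y]$ denote rounding to the grid of mesh $\gamma/D^2$. In each block define

$$\hat m_s(y)=m([y])+\gamma\,\xi_{[y]},$$

where the vectors $\xi_{[y]}$ are independent and uniform on $[-1,1]^n$. The full network is everywhere within $2\gamma\sqrt D\le D^{-p}$ of the denoiser.

**When the sign is visible.** Put

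$$\chi(v)=\langle z_*,v\rangle-\log\sum_{z\ne z_*}w(z)e^{\langle z,v\rangle}.$$

This function does not depend on $\zeta$. The posterior log-odds of $z_*$ at $y$ equal $\chi(\sqrt a\,y)-\kappa+\zeta\beta$. Call the block *critical* at $y$ if $|\chi(\sqrt a\,y)-\kappa|\le2\beta$.

Fix one forward path and extend it beyond time $1$. Then $\sqrt a\,y_s=v_{as}$, where $v_u=uz_*+W'_u$ and $W'$ is a Brownian motion independent of $a$. Let $m'$ be the posterior mean of $z$ with $z_*$ excluded. Itô's formula gives

$$d\chi(v_u)=\langle z_*-m',dW'_u\rangle+\tfrac12\|z_*-m'\|^2du.$$

In a regular block, $n/4\le\|z_*-m'\|^2\le4n$ and $|\chi(0)|\le1$. So $\chi(v_u)$ is a Brownian motion with drift $1/2$, run at a speed between $n/4$ and $4n$.

Let $u_-$ be its first visit to $\kappa-2\beta$ and $u_+$ its last visit to $\kappa+2\beta$. At unit speed, crossing this band takes mean time $8\beta$. The subsequent last return to its upper end takes mean time $4$. Together with Gaussian tail bounds, this gives

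$$\mathbb E(u_+-u_-)\le C/K,\qquad\mathbb P\big(u_-<1/800\text{ or }u_+\ge1/2\big)\le Ce^{-n/C}.\tag{C.6}$$

Divide $[0,1]$ into $K$ equal cells. The block can be critical during a cell $[s,s+1/K]$ only if

$$\frac{u_-}{s+1/K}\le a\le\frac{u_+}s.$$

Outside the exceptional event in (C.6), this requires $s\ge1/1600$ and $u_-\le s+1/K$. The allowed interval for $a$ then has length at most $C(u_+-u_-+1/K)$. Since $a$ is independent of $u_\pm$, the probability that a block is regular and critical during a given cell is at most $C/K$.

Blocks are independent, so at least $L$ of them have this property with probability at most $C^L/L!$. There are at most $NK\le D$ pairs of a path and a cell, and $DC^L/L!=o(1)$. Hence, with probability $1-o(1)$, **fewer than $L$ blocks are critical at every time on every path**.

**Hiding the signs.** Tell the estimator everything except the signs and the vectors $\xi$. At each query, also reveal the signs of the critical blocks.

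In a noncritical block, the log-odds at $[y]$ have absolute value at least $\beta-1$, and their sign does not depend on $\zeta$. Each coordinate of $m([y])$ is therefore within $2e^{1-\beta}$ of that of a reference vector, either $\sqrt a\,z_*$ or $\sqrt a\,m'$. This reference is determined by $[y]$ and does not depend on $\zeta$.

For blocks whose signs are still hidden, replace $m([y])$ by the reference, and repeat earlier answers at repeated grid points. At each new grid point, couple the two shifted uniform distributions optimally. The real and modified interactions then differ with probability at most $NDe^{1-\beta}/\gamma=o(1)$.

In the modified interaction, the hidden signs remain independent and fair. With probability $1-o(1)$, at least $K-NL=K/2$ of them are still hidden at the end.

Finally, (C.6) shows that with probability $1-o(1)$ all log-odds at $s=1$ are at least $\beta$. Each block then contributes

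$$\sqrt a\,\langle z_*,y_1\rangle-an/2-\kappa+\zeta\beta+O(D^{-2})$$

to $\psi_1$. By (C.1), the error is at least

$$\beta\sqrt{K/2}\,/4-1\ge cD/(N\log D)^{3/2}$$

with probability at least $1/2-o(1)$. $\square$

### C.4 Proof of Proposition 4.3

Let $n=\lfloor D/2\rfloor$ and $R=D^{p+2}$. For each key $k\in\{\pm1\}^n$, independently draw an $n$-dimensional instance $(q^{(k)},\hat m^{(k)})$ from the relevant construction above. Use exponent $p+1$ and condition on $\mathcal E_k\le n^{-p-1}$, which changes each construction's failure probability by $o(1)$.

The new data are $(Rk,z)$, where $k$ is uniform and $z\sim q^{(k)}$. We work at terminal SNR $1$. Scaling by $S^{-1/2}$ restores the second moment condition because $S\ge R^2$. Define

$$\hat m_s(y',y)=\big(R\tanh(Ry'),\ \hat m^{(\operatorname{sign}y')}_s(y)\big).$$

**Accuracy.** Orthogonality and the identity of [14] give

$$\mathcal E=\frac12\int_0^1\mathbb E\|x_0-\hat m_s\|^2ds-\mathrm I(x_0;y'_1,y_1).$$

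By the chain rule, the mutual information is at least $\mathrm I(k;y_1')+\mathrm I(z;y_1\mid k)$. The key coordinates contribute exactly $\mathrm I(k;y_1')$ to the first term. With the correct key, the other coordinates contribute at most $\mathrm I(z;y_1\mid k)+\max_k\mathcal E_k$.

A wrong key is used with probability at most $De^{-sR^2/2}$, independently of $(z,y)$ given $k$. In all our constructions, the mean squared error with a wrong key is at most $CD$. Hence

$$\mathcal E\le n^{-p-1}+CD^2/R^2\le D^{-p}.$$

**Reduction.** Bayes' rule gives

$$\psi_1(y',y)=\psi_1^{(k)}(y)+R\langle k,y'\rangle-R^2n/2-n\log2-\log\mathbb P(k\mid y',y).$$

For the true key, the mean of $1-\mathbb P(k\mid y_1',y_1)$ is at most twice the error probability of the sign decoder. The last term is therefore at most $1/D$ with probability $1-o(1)$.

Given an instance of the original problem, place it at a uniformly random key and simulate all other keys. Each preprocessing query or sample touches one key, so preprocessing touches the chosen key with probability at most $2^{1+D/4-n}=o(1)$. Each later evaluation needs at most one evaluation of the given network.

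An estimator with preprocessing thus yields an estimator without it, whose error is larger by at most $1/D$ outside an event of probability $o(1)$. The reduction preserves the one-batch and path properties, so the average-case bounds of Appendices C.1–C.3 apply. $\square$
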